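# Existence of universal reservoir with finite-dimensional output and almost sure fading memory

Claude

*Autonomous unpublished manuscript*

**In this paper, we prove that a universal reservoir with finitely many outputs can retain fading memory at almost every input, and we determine how much regularity each output dimension allows. A reservoir is the fixed dynamical part of a reservoir computing model. It is universal if polynomial readouts of its output approximate every target with fading memory. Sugiura et al. proved that a single output suffices. However, their reservoir is given by the axiom of choice and has no regularity guarantee, and discontinuities are known to be unavoidable. We measure regularity by the sensitivity, that is, the Lipschitz constant of the reservoir at a given input. For every $m$ and every compact input range, we construct a random $m$-output reservoir all of whose realizations are universal. At every input, its sensitivity exceeds $\Lambda$ with probability $O(\Lambda^{-\lceil m/2\rceil})$. If the input range contains a segment, this exponent is optimal, and the same reservoir needs the least possible order of output precision. In particular, universality is then compatible with Lipschitz fading memory in mean square if and only if there are at least five outputs.**

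**Keywords** Reservoir computing, Universal approximation, Fading memory, Random reservoir, van Kampen–Flores theorem

Reservoir computing (RC) learns an input–output relation of signals by attaching a trainable static readout to a fixed dynamical system, the reservoir [1, 2]. Many approximation theorems for RC let the reservoir depend on the target or on the accuracy [3]. We consider the stronger requirement that one reservoir serve all targets and all accuracies. Such a reservoir is called universal, and it is called finite if it has finitely many outputs.

Maass et al. [2] derived universality from the separation of inputs together with fading memory, which is continuity in a metric that discounts the distant past. Sugiura, Ariizumi, Asai, and Azuma [4] replaced these assumptions with the neighborhood separation property (NSP). In [5], they proved that no finite reservoir satisfies the condition of Maass et al., but that a universal single-output reservoir exists if the input range is convex. That reservoir is an unspecified right inverse of a space-filling curve, and they suggested that it is chaotic. Their later study [6] showed that the NSP is also necessary and that the discontinuities of a universal finite reservoir are dense. Roig et al. [7] carried the NSP criterion to discrete time. These results do not tell us how much fading memory a universal finite reservoir can retain, or whether additional outputs help it to retain more.

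We answer both questions with two results. Let $L_f(v)$ be the Lipschitz constant of a reservoir $f$ at an input $v$. First, every bounded universal $m$-output reservoir satisfies

$$\mu\{L_f>\Lambda\}\ge c\,\Lambda^{-\lceil m/2\rceil}\qquad(\Lambda\ge1)$$

when $\mu$ is the uniform distribution on a convex family of inputs with at least $m+2$ parameters. Second, for every input distribution $\mu$, some universal $m$-output reservoir satisfies the reverse inequality with another constant. In fact, one random construction works for every $\mu$ with probability one. Its realizations are universal in the uniform sense, with no exceptional inputs, and they can be placed arbitrarily close to any given reservoir with fading memory. This strengthens the existence theorem of [5]. Convexity is not needed, and a recursion replaces the appeal to the axiom of choice.

Several of our tools come from other fields. The lower bound rests on the van Kampen–Flores theorem [8]. Adams et al. [9] used that obstruction to bound how large a discontinuity of an injection must be, whereas we bound how many inputs it affects. Kvalheim and Sontag [10] studied exceptional sets of small measure for autoencoders of finite-dimensional data. Our construction uses the randomly centered radial projection of Federer and Fleming [11], and singular projections onto skeleta are also standard for Sobolev maps [12]. Its last step is the generic projection argument of Mañé [13] and of Hunt and Kaloshin [14]. Our main contribution is to iterate the radial projection infinitely often, so that a whole infinite-dimensional input space is encoded without any loss in the exponent.

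The paper proceeds in three steps. We first prove the lower bounds. We then construct a reservoir that attains them and derive two consequences. We close with a summary.

## Sensitivity required for universality

In the first subsection, we recall the framework of [4, 5] and introduce two measures of regularity. In the second subsection, we show how the number of outputs limits them.

### Universality and measures of regularity

We write $\|\cdot\|$ for the Euclidean norm of input values and $|\cdot|$ for the supremum norm of all other vectors and sequences. Let $A\subset\mathbb R^n$ be nonempty and compact, and let $K>0$. Let $V$ be the set of $K$-Lipschitz functions from $(-\infty,0]$ to $A$, and let $V^{\rm res}$ be the set of their restrictions to intervals $[-t,0]$, $t\ge0$. The length of the domain of $v$ is denoted by $\lambda(v)\in[0,\infty]$. On $X=V^{\rm res}\cup V$, put

$$d(v,v')=\sup_{0\le t\le\min\{\lambda(v),\lambda(v')\}}w(t)\|v(-t)-v'(-t)\|+|\theta(\lambda(v))-\theta(\lambda(v'))|. \tag{1}$$

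Here $w:[0,\infty)\to(0,1]$ is non-increasing and tends to zero. The function $\theta$ is bounded, continuous, and strictly increasing, and $\theta(\infty)$ is its limit. As in [5], we impose Assumption 1 of [4]. We use only its consequences that $d$ is a metric, $X$ is compact, and $V^{\rm res}$ is dense in $X$ [4, 5].

Causal operators on inputs defined on $[0,\infty)$ correspond bijectively to functionals on $V^{\rm res}$, which send the input history to the present output [4]. Hence, we identify an $m$-output reservoir with a map $f:V^{\rm res}\to\mathbb R^m$. Universality in [5] then takes the following form.

**Definition 1** A reservoir $f$ is universal if, for every uniformly continuous $f^*:V^{\rm res}\to\mathbb R$ and every $\varepsilon>0$, some polynomial $p$ satisfies $|f^*(v)-p(f(v))|<\varepsilon$ for all $v\in V^{\rm res}$.

The result that we improve is Theorem 5 of [5].

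**Theorem 1** (Sugiura et al. [5]) *If $A$ is convex, then, under the axiom of choice, a bounded universal reservoir with one output exists.*

Convexity alone could be removed by using the classical fact that every nonempty compact metric space is a continuous image of the Cantor set. However, this gives no control over the following quantities.

**Definition 2** The sensitivity of $f$ at $v\in V^{\rm res}$ and the gap of $f$ at resolution $a>0$ are

$$L_f(v)=\sup_{v'\ne v}\frac{|f(v)-f(v')|}{d(v,v')},\qquad \gamma_f(a)=\inf\{|f(v)-f(v')|: d(v,v')\ge a\}. \tag{2}$$

Finite sensitivity is a quantitative form of fading memory at $v$. For example, changing the values of $v$ before time $-T$ changes the output by at most $L_f(v)w(T)\operatorname{diam}A$. The gap describes precision: reading about $\log(1/\gamma_f(a))$ digits of each output determines the input to within $a$.

For any $f$, the set $\{L_f\le\Lambda\}$ is closed in $V^{\rm res}$. Indeed, if $v_i\to v$ and $L_f(v_i)\le\Lambda$, then $f(v_i)\to f(v)$, and the inequalities $|f(v_i)-f(v')|\le\Lambda d(v_i,v')$ pass to the limit.

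The next proposition is the necessity of a uniformly continuous inverse, known from [6]. We include its short proof.

**Proposition 1** *If $f$ is bounded and universal, then $\gamma_f(a)>0$ for all $a>0$.*

**Proof of Proposition 1** Take a finite $a/8$-net $\{x_i\}$ of $X$ and polynomials $p_i$ with $|p_i\circ f-d(\cdot,x_i)|<a/8$. They have a common Lipschitz constant $\Lambda>0$ on a cube containing the image of $f$. If $d(v,v')\ge a$ and $d(v,x_i)\le a/8$, then $p_i(f(v'))-p_i(f(v))\ge a/2$. Hence, $\gamma_f(a)\ge a/(2\Lambda)$. □

### No universal reservoir has a tail exponent above $\lceil m/2\rceil$

Throughout the paper, we put

$$q=\lceil m/2\rceil,\qquad k=q-1,\qquad\text{so that}\qquad 2k+1\le m\le2q.$$

An *input body* is a finite-dimensional compact convex set $Q\subset V^{\rm res}$ of inputs with a common length. On $Q$, the metric $d$ comes from a norm. Let $\mu_Q$ be the normalized Lebesgue measure on $Q$.

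Suppose that $A$ contains a segment, by which we always mean one of positive length. Let $o$ be its midpoint and $\zeta$ its unit direction. Divide $[-1,0]$ into $l$ equal intervals, and let $T_i$ be the tent function of height $K/(2l)$ supported on the $i$th interval. For all large $l$, the inputs

$$o+\sum_{i=1}^{l}\alpha_iT_i\,\zeta\qquad(\alpha\in[0,1]^l) \tag{3}$$

form an input body of dimension $l$.

We use the following theorem; see [8, Theorem 5.1.1].

**Theorem 2** (van Kampen–Flores theorem) *Every continuous map from the $q$-skeleton of the $(2q+2)$-simplex to $\mathbb R^{2q}$ identifies two points that lie in disjoint faces.*

The conclusion of this section is as follows.

**Theorem 3** *Suppose that $A$ contains a segment, and let $Q$ be an input body of dimension at least $m+2$. There is a compact $q$-dimensional polyhedron $\Sigma\subset Q$ such that every bounded universal $m$-output reservoir $f$ has the following properties for some $c>0$.*

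*(i) The restriction of $f$ to $\Sigma$ is not continuous.*

*(ii) If $\Lambda\ge1$ and $f$ is $\Lambda$-Lipschitz on a Borel set $S\subset Q$, then $\mu_Q(Q\setminus S)\ge c\Lambda^{-q}$. In particular,*

$$\mu_Q\{L_f>\Lambda\}\ge c\Lambda^{-q}\qquad(\Lambda\ge1). \tag{4}$$

*(iii) For all sufficiently small $a>0$, we have $\gamma_f(a)\le\exp(-c/a)$.*

**Proof of Theorem 3** Because $\dim Q\ge2q+1$, the relative interior of $Q$ contains $2q+3$ points of which any $2q+2$ are affinely independent. Let $\Sigma$ be the union of the $q$-simplices that they span. Faces with no common vertex are disjoint, so their distances are at least $3a$ for some $a>0$. By Theorem 2, every continuous map $\Sigma\to\mathbb R^m$ identifies two points at distance at least $3a$. Proposition 1 gives $\gamma=\gamma_f(a)>0$, which proves (i).

For (ii), take a ball $U$ about the origin in the direction space of $Q$ such that $\Sigma+U\subset Q$. Put $s=\min\{a,\gamma/3\}/\Lambda$. We claim that, for each $b\in U$, some open ball of radius $s$ centered on $\Sigma+b$ misses $S$.

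Suppose that the claim fails for $b$. By McShane's theorem [15], a real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applying this to each coordinate, we extend $f|_S$ to a $\Lambda$-Lipschitz map $\tilde f:Q\to\mathbb R^m$. There are $x,x'\in\Sigma+b$ with $d(x,x')\ge3a$ and $\tilde f(x)=\tilde f(x')$. Take $v,v'\in S$ within $s$ of $x,x'$, respectively. Then $d(v,v')\ge a$ and $|f(v)-f(v')|\le2\Lambda s<\gamma$. This contradiction proves the claim.

Let $\nu$ be the sum of the normalized Lebesgue measures on the $q$-simplices of $\Sigma$. Shrinking a simplex toward one of its points shows that every ball of radius $s\le a$ centered on $\Sigma$ has $\nu$-measure at least $c_1s^q$, where $c_1>0$ depends only on $\Sigma$. The claim and Fubini's theorem give

$$c_1s^q\operatorname{vol}(U)\le\int_U\nu\{x\in\Sigma:x+b\notin S\}\,db\le\nu(\Sigma)\operatorname{vol}(Q\setminus S).$$

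This proves the first statement of (ii). Taking $S=Q\cap\{L_f\le\Lambda\}$ gives Eq. (4).

Part (iii) is a standard entropy count [16]. For small $a>0$, let $l=\lfloor Kw(1)/(2a)\rfloor$. The $2^l$ inputs in Eq. (3) with $\alpha\in\{0,1\}^l$ have mutual distances at least $a$. If the image of $f$ lies in a cube of side $R$, a comparison of volumes gives $2^l\le(1+R/\gamma_f(a))^m$, which proves (iii). □

## Reservoir with almost sure fading memory

We now construct a reservoir that attains these bounds. In the first subsection, we choose scalar tests that distinguish inputs. In the second, we record their results in a set of low dimension while controlling the sensitivity. In the third, we map this set to $\mathbb R^m$ and obtain the main theorem.

### Tests that distinguish inputs

**Definition 3** A function $\varphi:X\to\mathbb R$ splits $x$ and $x'$ if one of $\varphi(x),\varphi(x')$ is less than $1$ and the other is greater than $4$.

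The interval between these values leaves room for a random threshold.

**Proposition 2** *There are functions $\varphi_j:X\to\mathbb R$, $j\ge q$, such that $\varphi_j$ is $2^j$-Lipschitz and any distinct $x,x'\in X$ are split by some $\varphi_j$. If $A$ contains a segment, we can also require $j\le C_0/d(x,x')$ for a constant $C_0$.*

**Proof of Proposition 2** For the first statement, enumerate diagonally the functions $l\,d(\cdot,x_i)$, where $l\in\mathbb N$ and $(x_i)$ is a dense sequence. If $l>5/d(x,x')$ and $d(x,x_i)<1/l$, this function splits $x$ and $x'$.

Now suppose that $A$ contains a segment. We first show that

$$K(t'-t)w(t')\le\theta(t')-\theta(t)\qquad(0\le t\le t'<\infty). \tag{5}$$

If $K(t'-t)$ is at most half the length of the segment, consider the inputs $v_\pm(-\tau)=o\pm K\max\{\tau-t,0\}\zeta$ of length $t'$. Their distance is at least $2K(t'-t)w(t')$. Each is at distance $\theta(t')-\theta(t)$ from the constant input $o$ of length $t$. The triangle inequality gives Eq. (5) in this case. The general case follows by subdivision, because $w$ is non-increasing.

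Let $\mathcal S$ consist of $\theta\circ\lambda$ and the weighted samples

$$\chi_{t,l}(v)=w(t)\,v_l(-\min\{t,\lambda(v)\})\qquad(t\ge0,\ 1\le l\le n),$$

where $v_l$ is the $l$th component of $v$. By Eqs. (1) and (5), these functions are $1$-Lipschitz. Moreover,

$$d(x,x')\le2n\sup_{\chi\in\mathcal S}|\chi(x)-\chi(x')|. \tag{6}$$

The function $\psi=\theta-w\max_{u\in A}\|u\|$ is bounded and increasing, and Eq. (5) gives $|\chi_{t,l}-\chi_{t',l}|\le|\psi(t)-\psi(t')|$ on $X$. Put $a_i=2^{-i}\operatorname{diam}X$ and $b_i=a_i/(48n)$ for $i\ge0$. Dividing the range of $\psi$ into short intervals, we obtain a $3b_i$-net $\mathcal S_i\subset\mathcal S$ for the uniform norm with $O(2^i)$ elements. The tests of level $i$ are

$$b_i^{-1}\operatorname{dist}(\chi-lb_i,\,2a_i\mathbb Z)\qquad(\chi\in\mathcal S_i,\ l=1,\dots,96n).$$

If $a_i/2<d(x,x')\le a_i$, Eq. (6) gives $\chi\in\mathcal S_i$ with $6b_i<|\chi(x)-\chi(x')|\le a_i$. For some $l$, the corresponding test is less than $1$ at $x$. It is then greater than $5$ at $x'$.

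Level $i$ has $O(2^i)$ tests, each with Lipschitz constant $O(2^i)$. We list them in order of level, after sufficiently many zero functions to make $\varphi_j$ a $2^j$-Lipschitz function for every $j$. The above pair is split at an index $O(2^i)=O(1/d(x,x'))$. □

### Encoding of inputs with controlled sensitivity

Put $B=32^q$ and $\delta_j=B^{-2j}$. Let $Y$ be the set of real sequences $y=(y_1,y_2,\dots)$ such that $y_i=0$ for $i\le k$ and, for every $j\ge q$,

$$|y_j|\le\delta_j,\qquad\text{at most $k$ of $y_1,\dots,y_j$ lie outside }\delta_j\mathbb Z. \tag{7}$$

These conditions are closed and $\delta_j\to0$, so $Y$ is compact. The second condition says that $(y_1,\dots,y_j)$ lies on a $k$-dimensional face of the cubical grid of mesh $\delta_j$.

We map $X$ to $Y$ using two scalar operations. For a closed interval $J$ with $0\in J\subset[-1,1]$ and for $\alpha>0$, let $[z/\alpha]_J$ be the point of $J$ nearest to $z/\alpha$. For $\alpha=0$, it denotes the upper endpoint of $J$ if $z\ge0$ and the lower endpoint otherwise. For $c,\alpha\in[0,1]$, define

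$$S_\alpha(z)=[z/\alpha]_{[-1,1]},\qquad
D_{c,\alpha}(z)=\begin{cases}z&(z\in\mathbb Z),\\ \lfloor z\rfloor+c+[(z-\lfloor z\rfloor-c)/\alpha]_{[-c,1-c]}&(z\notin\mathbb Z).\end{cases}$$

Thus, $S_\alpha$ is a switch with a linear transition, and $D_{c,\alpha}$ pushes the points of each unit interval toward its ends.

**Lemma 1** *The map $D_{c,\alpha}$ fixes the integers and maps each interval $[l,l+1]$, $l\in\mathbb Z$, into itself. We have $D_{c,\alpha}(z)\in\mathbb Z$ if $\operatorname{dist}(z,c+\mathbb Z)\ge\alpha$, and $S_\alpha(z)\in\{-1,1\}$ if $|z|\ge\alpha$. Both $G_\alpha=S_\alpha$ and $G_\alpha=D_{c,\alpha}$ satisfy*

$$\alpha\,|G_\alpha(z)-G_{\alpha'}(z')|\le|z-z'|+|\alpha-\alpha'|. \tag{8}$$

**Proof of Lemma 1** Only Eq. (8) is not immediate, and we may assume $\alpha>0$. Because $\alpha\le1$, the pieces of $D_{c,\alpha}$ agree at the integers. Hence, $G_\alpha$ is $1/\alpha$-Lipschitz.

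For fixed $z\neq0$, the number $[z/\alpha]_J$ does not change sign with $\alpha$, and its absolute value is $\min\{b,|z|/\alpha\}$ for some $b\in[0,1]$. Replacing $\alpha$ with $\alpha'>0$ therefore changes it by at most $1-\min\{\alpha,\alpha'\}/\max\{\alpha,\alpha'\}\le|\alpha-\alpha'|/\alpha$. For $z=0$ there is no change. If $\alpha'=0$, the change is at most $1=|\alpha-\alpha'|/\alpha$ for every $z$. Changing first the argument and then the parameter gives Eq. (8). □

Let $\omega=(c_{j,i})_{j\ge q,\,1\le i\le j}$ consist of independent random numbers. The number $c_{j,i}$ is uniform on $[0,1]$ for $i<j$, and $c_{j,j}$ is uniform on $[2,3]$. We define $\Psi_j:X\to\mathbb R^j$ and $r_j:X\to[0,1]$ recursively, starting from $\Psi_k=0$ and $r_k=1$. At step $j\ge q$, we form the following functions on $X$:

$$\begin{aligned}
&z=\Psi_{j-1}/\delta_j,\qquad e=B^j(\varphi_j-c_{j,j}),\qquad \rho=\min_I\max_{i\in I}\operatorname{dist}(z_i,c_{j,i}+\mathbb Z),\\
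&\sigma_j=\max\{r_{j-1}\rho,|e|\},\qquad \kappa=\min\{r_{j-1},\sigma_j\},\qquad\alpha=\kappa/r_{j-1}.
\end{aligned} \tag{9}$$

Here $I$ ranges over the $k$-element subsets of $\{1,\dots,j-1\}$. We set $\rho=0$ if $k=0$, and $\alpha=0$ where $r_{j-1}=0$. Then we put

$$\Psi_j=\delta_j\big(D_{c_{j,1},\alpha}(z_1),\dots,D_{c_{j,j-1},\alpha}(z_{j-1}),S_\kappa(e)\big),\qquad r_j=\min\{r_{j-1},2^{-j}\sigma_j\}. \tag{10}$$

The last coordinate records the test $\varphi_j$. Inside the transition of the switch, this adds a dimension, which the maps $D$ remove by a radial projection. A new singularity requires $\rho=0$ and $e=0$, that is, $k+1=q$ simultaneous coincidences. The function $1/r_j$ will bound the sensitivity. The transition is confined to $|e|<r_{j-1}$, so it narrows wherever the sensitivity is already large.

**Proposition 3** *For every $\omega$, the maps $\Psi_j$, extended by zero coordinates, converge uniformly to a map $\Psi:X\to Y$. It satisfies*

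$$\varphi_j(x)<1\Rightarrow\Psi(x)_j=-\delta_j,\qquad\varphi_j(x)>4\Rightarrow\Psi(x)_j=\delta_j. \tag{11}$$

*With $r=\inf_jr_j$, it also satisfies*

$$r(x)\,|\Psi(x)-\Psi(x')|\le d(x,x')\qquad(x,x'\in X). \tag{12}$$

*Both $\Psi$ and $r$ are Borel functions of $(\omega,x)$.*

**Proof of Proposition 3** We prove the following statements by induction on $j\ge k$.

(a) At most $k$ coordinates of $\Psi_j(x)$ lie outside $\delta_j\mathbb Z$.

(b) The function $r_j$ is $2^{-j}/\delta_j$-Lipschitz.

(c) We have $r_j(x)|\Psi_j(x)-\Psi_j(x')|\le(1-2^{-j})d(x,x')$.

They are trivial for $j=k$. Assume them for $j-1$.

First, we prove (a). If $|e(x)|\ge\kappa(x)$, the new coordinate is $\pm\delta_j$. The old coordinates in $\delta_{j-1}\mathbb Z\subset\delta_j\mathbb Z$ are unchanged, so (a) holds. If $|e(x)|<\kappa(x)$, then $0<\kappa\le\sigma_j=r_{j-1}\rho$ at $x$. Hence, $k\ge1$ and $\alpha(x)\le\rho(x)$. By the definition of $\rho$, at most $k-1$ indices satisfy $\operatorname{dist}(z_i(x),c_{j,i}+\mathbb Z)<\rho(x)$. By Lemma 1, all the other old coordinates are sent to $\delta_j\mathbb Z$. Counting the new coordinate, we obtain (a).

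Second, we prove (b). Write

$$\delta=\delta_j,\qquad M=1-2^{1-j},\qquad\Gamma=2^{-j-1}/\delta.$$

Fix $x,x'$, and abbreviate $d=d(x,x')$ and $\Delta u=u(x)-u(x')$. Since $B\ge32$, both $r_{j-1}$ and $e$ are $\Gamma$-Lipschitz. The induction hypothesis gives $r_{j-1}(x)|\Delta z|\le Md/\delta$. Also, $|\Delta\rho|\le|\Delta z|$ and $\rho\le1$. Therefore,

$$|\Delta(r_{j-1}\rho)|\le r_{j-1}(x)|\Delta\rho|+|\Delta r_{j-1}|\le(M/\delta+\Gamma)d.$$

Thus, $\sigma_j$ and $\kappa$ are $(M/\delta+\Gamma)$-Lipschitz. Because $M/\delta+\Gamma\le1/\delta$, Eq. (10) gives (b).

Third, we prove (c). The identity $\kappa=r_{j-1}\alpha$ and the bound $\alpha\le1$ imply $r_{j-1}(x)|\Delta\alpha|\le|\Delta\kappa|+\Gamma d$. By Eq. (8),

$$\begin{aligned}
\kappa(x)\,|\Delta(D_{c_{j,i},\alpha}(z_i))|&\le r_{j-1}(x)(|\Delta z|+|\Delta\alpha|)\le(M/\delta+\Gamma)d+|\Delta\kappa|,\\
\kappa(x)\,|\Delta(S_\kappa(e))|&\le\Gamma d+|\Delta\kappa|.
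\end{aligned}$$

Consequently,

$$\kappa(x)|\Delta\Psi_j|\le(M+\delta\Gamma)d+\delta|\Delta\kappa|. \tag{13}$$

If $\sigma_j(x)\le r_{j-1}(x)$, then $\kappa(x)=\sigma_j(x)\ge2r_j(x)$. The right side of Eq. (13) is at most $2(M+\delta\Gamma)d$. Hence, $r_j(x)|\Delta\Psi_j|\le(M+\delta\Gamma)d$.

If $\sigma_j(x)>r_{j-1}(x)$, then $|e(x)|>r_{j-1}(x)=\kappa(x)\ge r_j(x)$. On all of $X$, we have

$$\min\{r_{j-1},|e|\}\le\kappa\le r_{j-1}.$$

Both bounds are $\Gamma$-Lipschitz, and they coincide at $x$. Hence, $|\Delta\kappa|\le\Gamma d$, and Eq. (13) gives $r_j(x)|\Delta\Psi_j|\le(M+2\delta\Gamma)d$. Since $M+2\delta\Gamma=1-2^{-j}$, statement (c) holds in both cases.

Finally, Lemma 1 gives $|\Psi_j-\Psi_{j-1}|\le\delta_j$, so the maps converge uniformly. A coordinate that lies in $\delta_j\mathbb Z$ after step $j$, among the first $j$, never changes again. The $j$th coordinate stays in $[-\delta_j,\delta_j]$, because the endpoints belong to all later grids. Hence, (a) implies $\Psi(x)\in Y$. If $\varphi_j(x)<1$ or $\varphi_j(x)>4$, then $e(x)<-1$ or $e(x)>1$, respectively, which gives Eq. (11). Equation (12) is the limit of (c). All the operations used are Borel. □

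By Eq. (12), it remains to show that $r$ is rarely small.

**Proposition 4** *For every $x\in X$ and $s>0$,*

$$\Pr\{r(x)<s\}\le s^q. \tag{14}$$

*For every Borel probability measure $\mu$ on $X$, almost surely,*

$$\sup_{s>0}s^{-q}\mu\{r<s\}<\infty. \tag{15}$$

**Proof of Proposition 4** It suffices to consider $s\le1$. We show by induction that $\Pr\{r_j(x)<s\}\le(1-2^{-j})s^q$. This is trivial for $j=k$. The statement for $j-1$ implies that $r_{j-1}(x)>0$ almost surely and that

$$\mathbb E\,r_{j-1}(x)^{-k}\le q. \tag{16}$$

Indeed, this is trivial if $k=0$, and otherwise the expectation is at most $1+\int_1^\infty u^{-q/k}du=q$.

If $r_{j-1}(x)>0$ and $2^{-j}\sigma_j(x)<s$, then one of the at most $2^j$ sets $I$ in Eq. (9) satisfies

$$\operatorname{dist}(z_i(x),c_{j,i}+\mathbb Z)<\frac{2^js}{r_{j-1}(x)}\quad(i\in I),\qquad|\varphi_j(x)-c_{j,j}|<2^jB^{-j}s. \tag{17}$$

The functions $z$ and $r_{j-1}$ depend only on earlier steps. Conditioning on these steps and using Eq. (16), we obtain

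$$\Pr\{2^{-j}\sigma_j(x)<s\}\le2^j(2^{j+1}s)^qB^{-j}q\le2^{2j-3qj}s^q\le2^{-j}s^q,$$

where we used $q\le2^j$ and $j+1\le2j$. This completes the induction. Letting $j\to\infty$ gives Eq. (14).

For Eq. (15), we use the Hardy–Littlewood maximal inequality [17, Theorem 7.4], whose proof applies to the balls of any norm. For a finite Borel measure $\nu$ on $\mathbb R^q$ and an open box $R$ centered at the origin, it states that

$$\operatorname{vol}\Big\{c:\sup_{s>0}s^{-q}\nu(c+sR)>u\Big\}\le3^q\operatorname{vol}(R)\,\nu(\mathbb R^q)/u. \tag{18}$$

Fix $j$, $I$, and an integer $l\ge0$, and let $X_{j,l}=\{2^{-l-1}<r_{j-1}\le2^{-l}\}$. By Eq. (14), $\mathbb E\,\mu(X_{j,l})\le2^{-lq}$. Let $\nu$ be the sum, over $b\in\{-1,0,1\}^k$, of the images of $\mu|_{X_{j,l}}$ under

$$x\mapsto\big((z_i(x)-\lfloor z_i(x)\rfloor)_{i\in I}+b,\ \varphi_j(x)\big).$$

Let $R$ have half-sides $2^{j+l+1}$ in the first $k$ directions and $2^jB^{-j}$ in the last. Its volume is at most $4^q2^{jq+lk}B^{-j}$. Put

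$$c=((c_{j,i})_{i\in I},c_{j,j}),\qquad W_{j,I,l}=\sup_{s>0}s^{-q}\nu(c+sR).$$

The points of $X_{j,l}$ that satisfy Eq. (17) have $\mu$-measure at most $s^qW_{j,I,l}$. By Eq. (14) and Fubini's theorem, almost surely $r>0$ holds $\mu$-almost everywhere. Therefore, almost surely,

$$\mu\{r<s\}\le s^q\sum_{j,I,l}W_{j,I,l}\qquad(0<s\le1).$$

Given the earlier steps, $\nu$ is fixed and $c$ is uniform on a unit cube. Taking expectations in Eq. (18) gives

$$\Pr\{W_{j,I,l}>u\}\le36^q\,2^{-4qj}\,2^{-l}/u.$$

We apply this with $u=H4^{-j}2^{-l/2}$, where $H>0$. Summed over $j,I,l$, these thresholds total at most $4H$, and the probabilities total at most $4\cdot36^q/H$. Hence, $\Pr\{\sum W_{j,I,l}>4H\}\le4\cdot36^q/H$. The sum is thus finite almost surely, which proves Eq. (15). □

### Existence of universal finite reservoir with optimal sensitivity

We first recover the input from its code. Consider the set of pairs $(y,x)\in Y\times X$ such that, for every $j\ge q$,

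$$\varphi_j(x)<1\Rightarrow y_j=-\delta_j,\qquad\varphi_j(x)>4\Rightarrow y_j=\delta_j.$$

This set is closed and hence compact. By Proposition 2, it contains at most one pair for each $y$. It is therefore the graph of a continuous map $\pi:Y_0\to X$ on a compact set $Y_0\subset Y$. Neither $Y_0$ nor $\pi$ depends on $\omega$. By Eq. (11),

$$\Psi(X)\subset Y_0,\qquad\pi\circ\Psi=\mathrm{id}_X. \tag{19}$$

The next proposition passes to $\mathbb R^m$ by the method of [13, 14].

**Proposition 5** *Let $h:X\to\mathbb R^m$ be continuous and let $\varepsilon>0$. There are a Lipschitz map $\Phi:Y_0\to\mathbb R^m$ and $N\in\mathbb N$ such that $|\Phi-h\circ\pi|\le\varepsilon$ and*

$$\varphi_i\text{ splits }\pi(y)\text{ and }\pi(y')\ \Longrightarrow\ |\Phi(y)-\Phi(y')|>\delta_{Ni}. \tag{20}$$

**Proof of Proposition 5** Let $n_j$ be the least number of closed $k$-dimensional faces of the grid $\delta_j\mathbb Z^j$ that cover the projection of $Y$ to its first $j$ coordinates. Then $n_k=1$. The product of a face at level $j-1$ with $[-\delta_j,\delta_j]$ consists of $2B^{2k}$ grid cubes of dimension $q$. By Eq. (7), the projection of $Y$ meets each cube only in its $2q$ facets. Hence, $n_j\le(4q)^j\delta_j^{-k}$. The coordinates after the $j$th vary by at most $2\delta_{j+1}\le\delta_j$. Thus, $Y$ is covered by $n_j$ sets of diameter at most $\delta_j$. Since $m\ge2k+1$ and $16q^2\le B$,

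$$n_j^2\delta_j^m\le(16q^2)^j\delta_j\le B^{-j}. \tag{21}$$

By the Stone–Weierstrass theorem, there is a Lipschitz map $h_0:Y_0\to\mathbb R^m$ with $|h_0-h\circ\pi|\le\varepsilon/2$. For independent vectors $\xi_i$ uniform on $[-1,1]^m$, put

$$\Phi(y)=h_0(y)+\frac\varepsilon2\sum_{i\ge q}2^{-i}y_i\xi_i.$$

Every such map satisfies $|\Phi-h\circ\pi|\le\varepsilon$ and is $C_1$-Lipschitz, with $C_1$ independent of $(\xi_i)$.

Fix $i\ge q$ and let $j=Ni$. The pairs in Eq. (20) belong to $P_i=\{(y,y')\in Y_0^2:|y_i-y_i'|=2\delta_i\}$. Select one pair of $P_i$ from each product of two covering sets that meets $P_i$. If Eq. (20) fails for $i$, one of these at most $n_j^2$ pairs satisfies $|\Phi(y)-\Phi(y')|\le(1+2C_1)\delta_j$. For each selected pair, the coefficient of $\xi_i$ in $\Phi(y)-\Phi(y')$ is $\pm\varepsilon2^{-i}\delta_i$. Conditioning on the other vectors and using Eq. (21), we bound the probability of failure by

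$$n_j^2\left(\frac{(1+2C_1)\delta_j}{\varepsilon2^{-i}\delta_i}\right)^m\le\left(\frac{1+2C_1}{\varepsilon}\right)^m\left(\frac{(2B^2)^m}{B^N}\right)^i.$$

For large $N$, the sum over $i$ is less than one. Hence, some $(\xi_i)$ satisfies Eq. (20) for all $i$. □

By a *random reservoir*, we mean a family $(f_\omega)$ such that $f_\omega(v)$ is Borel in $(\omega,v)$, where $\omega$ is a sequence of independent uniform random numbers. The events $\{L_{f_\omega}(v)>\Lambda\}$ are projections of Borel sets, so they are measurable for the completed probability. Propositions 2–5 yield our main theorem.

**Theorem 4** *Let $A\subset\mathbb R^n$ be any nonempty compact set, let $m\ge1$, and let $q=\lceil m/2\rceil$. Let $h:V^{\rm res}\to\mathbb R^m$ be uniformly continuous and let $\varepsilon>0$. There are a random $m$-output reservoir $(f_\omega)$ and a constant $C$ with the following properties.*

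*(i) Every $f_\omega$ is bounded and universal and satisfies $|f_\omega-h|\le\varepsilon$. For each target and accuracy, one polynomial readout works for all $\omega$.*

*(ii) For every $v\in V^{\rm res}$ and $\Lambda>0$,*

$$\Pr\{L_{f_\omega}(v)>\Lambda\}\le C\Lambda^{-q}.$$

*(iii) For every Borel probability measure $\mu$ on $V^{\rm res}$, almost every $\omega$ satisfies*

$$\sup_{\Lambda>0}\Lambda^q\,\mu\{L_{f_\omega}>\Lambda\}<\infty.$$

*(iv) If $A$ contains a segment, then $\gamma_{f_\omega}(a)\ge\exp(-C/a)$ for all $\omega$ and all $a>0$.*

**Proof of Theorem 4** Extend $h$ continuously to $X$, and fix $\Phi$ from Proposition 5. Let $f_\omega$ be the restriction of $\Phi\circ\Psi$ to $V^{\rm res}$. Its values lie in the compact set $Z=\Phi(Y_0)$, and Eq. (19) gives $|f_\omega-h|\le\varepsilon$.

By Proposition 2 and Eq. (20), $\Phi(y)=\Phi(y')$ implies $\pi(y)=\pi(y')$. Hence, $\pi=g\circ\Phi$ for a map $g:Z\to X$. This map is continuous, because a continuous surjection between compact metric spaces is a quotient map. By Eq. (19), $g\circ f_\omega=\mathrm{id}_{V^{\rm res}}$ for every $\omega$.

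A target $f^*$ extends continuously to $X$. By the Weierstrass theorem, $f^*\circ g$ can be approximated uniformly on $Z$ by a polynomial $p$. Then $p\circ f_\omega$ approximates $f^*$ with the same accuracy for all $\omega$, which proves (i).

By Eq. (12), $L_{f_\omega}(v)>\Lambda$ implies $r(v)<C_1/\Lambda$. Therefore, Eqs. (14) and (15) give (ii) and (iii).

If $A$ contains a segment and $d(v,v')\ge a$, some $\varphi_i$ with $i\le C_0/a$ splits $v$ and $v'$. Equation (20) gives $|f_\omega(v)-f_\omega(v')|>B^{-2NC_0/a}$, which proves (iv). □

Part (i) with $m=1$ contains Theorem 1. When $A$ contains a segment, Theorem 3 shows that (iii) and (iv) are optimal up to the constants. The same is true of (ii). If its right side were $o(\Lambda^{-q})$ uniformly in $v$, integration against $\mu_Q$ and Fatou's lemma would contradict Eq. (4).

Theorems 3 and 4 determine exactly how many outputs are needed for fading memory on average.

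**Corollary 1** *Suppose that $A$ contains a segment, and let $\beta>0$. Statements (a) and (b) are equivalent. If $\beta>1$, they are also equivalent to (c).*

*(a) $m\ge2\lfloor\beta\rfloor+1$.*

*(b) For every Borel probability measure $\mu$ on $V^{\rm res}$, some bounded universal $m$-output reservoir satisfies $\int L_f^\beta\,d\mu<\infty$.*

*(c) There are a constant $C$ and a random $m$-output reservoir with bounded universal realizations such that*

$$\big(\mathbb E\,|f_\omega(v)-f_\omega(v')|^\beta\big)^{1/\beta}\le C\,d(v,v')\qquad(v,v'\in V^{\rm res}).$$

**Proof of Corollary 1** Statement (a) is equivalent to $\beta<q$. In this case, integrating the tail bounds in Theorem 4 gives (b) and (c). Now let $\beta\ge q$. Equation (4) shows that (b) fails for $\mu_Q$.

Suppose that $\beta>1$ and (c) holds. In affine coordinates, take a full-dimensional closed cube $Q$ in the relative interior of an input body of dimension at least $m+2$. Let $e_i$ be the coordinate vectors. By Fubini's theorem and Fatou's lemma, some realization $f$ satisfies

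$$\liminf_{l\to\infty}\sum_i\int_Q l^\beta|f(v+e_i/l)-f(v)|^\beta\,d\mu_Q(v)<\infty.$$

Because $\beta>1$, weak compactness in $L^\beta$ shows that $f$ belongs to the Sobolev space $W^{1,\beta}$ on the interior of $Q$. For such a function, there is a nonnegative $G\in L^\beta(Q)$ such that

$$|f(v)-f(v')|\le(G(v)+G(v'))\,d(v,v')$$

for all $v,v'$ outside a null set [18]. Hence, $f$ is $\Lambda$-Lipschitz on a Borel set whose complement in $Q$ has measure $\mu_Q\{G>\Lambda/2\}=o(\Lambda^{-\beta})$. This contradicts Theorem 3(ii). □

Thus, a finite mean sensitivity can be guaranteed with three outputs but not two. Lipschitz fading memory in mean square can be achieved with five outputs but not four. We can also keep the discontinuities away from an entire family of inputs.

**Corollary 2** *Let $E\subset V^{\rm res}$ have zero $q$-dimensional Hausdorff measure. Almost surely, the reservoir in Theorem 4, as a map on $V^{\rm res}$, is continuous at every point of $E$.*

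**Proof of Corollary 2** Fix $\eta>0$. Cover $E$ by countably many open balls with centers $v_i\in V^{\rm res}$ and radii $s_i$. If the oscillation of $f_\omega$ exceeds $\eta$ at a point of the $i$th ball, then $L_{f_\omega}(v_i)>\eta/(2s_i)$. By Theorem 4(ii), the probability that the latter inequality holds for some $i$ is at most $C(2/\eta)^q\sum_is_i^q$. The cover can be chosen to make this arbitrarily small. Taking $\eta=1,1/2,1/3,\dots$ completes the proof. □

The polyhedron in Theorem 3(i) has finite $q$-dimensional Hausdorff measure, so zero measure cannot be weakened to finite measure in Corollary 2.

Finally, the construction and its estimates hold on all of $X$. Restricting $\Phi\circ\Psi$ to $V$ instead of $V^{\rm res}$ gives Theorem 4 for the time-invariant operators on bi-infinite time considered in [2, 5].

## Conclusion

We determined how much fading memory is compatible with universality when a reservoir has $m$ outputs. If the input range contains a segment, there are input distributions under which every bounded universal reservoir has sensitivity above $\Lambda$ with probability at least of order $\Lambda^{-\lceil m/2\rceil}$. We constructed a random universal reservoir that almost surely attains this order for any prescribed distribution. The same reservoir determines the input to within $a$ from $O(1/a)$ output digits, which is also optimal in order. Hence, universality does not force sensitive dependence at typical inputs, and every two additional outputs raise the best tail exponent by one. As in [5], these results concern reservoirs as causal operators; we have not addressed their realization by a physical system.
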